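# The Recovery Time of the Standard Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an example of Kanzow and Steck, the standard augmented Lagrangian method fails because every second subproblem returns a poor local minimizer. We ask how many consecutive iterates near a solution the method needs to recover from such an event. For analytic constraints, a strict local minimizer satisfying CPLD, and large penalty parameters, we determine the worst-case number of iterates required for accuracy $\varepsilon$. Depending on an explicit invariant $q$ of the constraints, it is bounded, equal to $\log\log(1/\varepsilon)/\log(q-1)+O(1)$, or of order $\log(1/\varepsilon)$. The safeguarded method needs one iterate. We also give a one-dimensional example in which a coin decides whether a subproblem is solved globally or only locally. There, the safeguarded method needs $O(\log(1/\varepsilon))$ iterations in expectation, while the standard method needs a positive power of $1/\varepsilon$ with high probability.

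## 1 Introduction

This note studies how long the augmented Lagrangian method (ALM) remains affected by a poor solution of one of its subproblems. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Following [12], we distinguish the *standard ALM* [4] from the *modified ALM* [1, 7], which safeguards its multiplier estimates.

Under the constant positive linear dependence condition (CPLD), every feasible limit point of the modified ALM is a KKT point. Kanzow and Steck [12] prove the same for the standard ALM when the whole sequence converges. They also show that a subsequence is not enough: for $\min x$ s.t. $1-x^3\le0$, they let the iterates alternate between a local minimizer of the subproblem in $[-1,0]$ and one in $[1,2]$.

The strict alternation is essential there. If two successive iterates lie in $[1,2]$, both multipliers are at most $1/3$, and the second iterate has a KKT residual of order $1/\rho$, where $\rho$ is the penalty parameter. This raises two questions. How many consecutive good iterates does the standard ALM need in general? And does safeguarding still matter if poor iterates occur only occasionally, or at random?

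We answer the first question for analytic constraints near a strict local minimizer $\bar x$ satisfying CPLD. The answer depends on the lowest order $q$ to which a function $w^Tg$ vanishes at $\bar x$, where $w\ge0$ ranges over the linear dependences among the active gradients. For large penalty parameters and multipliers of size $O(\rho)$, the worst-case number of consecutive iterates near $\bar x$ needed for accuracy $\varepsilon$ is as follows.

| | Standard ALM | Modified ALM |
|---|---|---|
| $q=\infty$ (e.g. under MFCQ) | $O(1)$ | $1$ |
| $3\le q<\infty$ | $\dfrac{\log\log(1/\varepsilon)}{\log(q-1)}+O(1)$ | $1$ |
| $q=2$ | $\Theta(\log(1/\varepsilon))$ | $1$ |

Both the upper and the lower bounds hold for every problem in the respective class.

For the second question, we add one constraint to the example from [12]. The standard ALM can then have no feasible limit point even though all but an arbitrarily small fraction of its subproblems are solved globally. If the poor iterates occur at random, it needs exponentially more iterations than the modified ALM.

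Let us relate this to earlier work. Qualitative convergence results for non-safeguarded updates under weak regularity conditions are given in [6]. For the modified ALM, an $O(\log^2(1/\varepsilon))$ iteration bound for reaching approximate stationarity or local infeasibility is proved in [8]. It is extended in [5] to the elastic safeguards of [9]. The last column of the table is essentially known, cf. [2, 7], and is included for comparison.

The local rates in [10, 11] require no constraint qualification, but they assume second-order conditions and a starting estimate near a Lagrange multiplier. After a poor iterate, the estimate is instead of order $\rho$. For the proximal point algorithm, and hence for convex problems, Luque [13] derives finite, superlinear or linear convergence from growth conditions. Our upper bounds can be viewed as a nonconvex counterpart for the scaled multipliers. We are not aware of earlier versions of the classification above or of the exponential separation.

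Section 2 contains the definitions and the basic estimates, Section 3 the classification, and Section 4 the example. Section 5 collects some closing comments.

**Notation:** We write $\nabla g(x)$ for the transposed Jacobian, $z_+=\max\{0,z\}$ componentwise, $z_C$ for the subvector with indices in $C$, and $\|\cdot\|$ for the Euclidean norm. Balls are closed. The letter $c$ denotes positive constants which are independent of $\varepsilon$ and of the iteration counter, and which may change from line to line.

## 2 Preliminaries

Let $L_\rho(x,u)=f(x)+\frac\rho2\|(g(x)+u/\rho)_+\|^2$. The parameters $\gamma>1$, $\tau\in(0,1)$ and $u^{\max}\ge0$ are fixed throughout. We state both methods at once and omit the stopping test.

**Algorithm 2.1.**

*(S.0) Choose $\lambda^0\ge0$ and $\rho_0>0$, and set $k:=0$.*

*(S.1) Put $u^k:=\lambda^k$ (standard ALM), or choose $u^k\in[0,u^{\max}]^m$ (modified ALM).*

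*(S.2) Find $x^{k+1}$ such that $\eta_k:=\|\nabla_xL_{\rho_k}(x^{k+1},u^k)\|\le1$.*

*(S.3) Put $\lambda^{k+1}:=(u^k+\rho_kg(x^{k+1}))_+$ and $V^{k+1}:=\|\min\{-g(x^{k+1}),u^k/\rho_k\}\|$. Let $\rho_{k+1}:=\rho_k$ if $k=0$ or $V^{k+1}\le\tau V^k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.*

*(S.4) Increase $k$ by one and return to (S.1).*

Since $\eta_k=\|\nabla f(x^{k+1})+\nabla g(x^{k+1})\lambda^{k+1}\|$, stationarity is controlled by the subproblem solver. The remaining KKT conditions are measured by the *residual*

$$r_k:=\|\min\{-g(x^k),\lambda^k\}\|\ \ge\ \|g_+(x^k)\|.$$

We denote by $k_\varepsilon$ the first $k\ge1$ with $r_k\le\varepsilon$.

Our analysis uses the scaled quantities

$$s^k:=u^k/\rho_k,\qquad v^{k+1}:=\max\{g(x^{k+1}),-s^k\},\qquad y^{k+1}:=s^k+v^{k+1}=\lambda^{k+1}/\rho_k.$$

A componentwise comparison and (S.2) give

$$r_{k+1}\le V^{k+1}=\|v^{k+1}\|\le\|g(x^{k+1})\|,\qquad \|\nabla g(x^{k+1})y^{k+1}\|\le\frac{1+\|\nabla f(x^{k+1})\|}{\rho_k}. \tag{2}$$

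**Lemma 2.2.** *Suppose that $V^{i+1}\le M$ in the iterations $i=k,\dots,l$, and put $D:=2\gamma/((\gamma-1)(1-\tau))$.*

*(a) For the standard ALM, $\max\{\|s^l\|,\|y^{l+1}\|\}\le(\rho_k/\rho_l)\|s^k\|+DM$.*

*(b) For both methods, if also $V^{i+1}>\varepsilon$ in these iterations, then at most $2+\log(M/\varepsilon)/\log(1/\tau)$ of them use the same penalty parameter.*

*Proof.* Consider $j$ consecutive iterations with the same penalty parameter. By (S.3), the first $j-1$ of their $V$-values are bounded by $M,\tau M,\dots,\tau^{j-2}M$. This proves (b), and it shows that all $j$ values sum to at most $2M/(1-\tau)$.

For the standard ALM, we have $\|\lambda^{i+1}-\lambda^i\|=\rho_iV^{i+1}$. The distinct values among $\rho_k,\dots,\rho_l$ sum to at most $\gamma\rho_l/(\gamma-1)$, and (a) follows. □

In particular, $(s^k)$ is bounded whenever $(x^k)$ is. The damage done by earlier iterates is therefore a bounded shift $s^k$ of the constraints. This motivates the following definition.

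**Definition 2.3.** *Let $U$ be a ball and $S>0$. A* visit *of length $j$ consists of iterations $k,\dots,k+j-1$ of a finite or infinite run, with arbitrary $\lambda^0$ and $\rho_0$, such that*

$$\|s^k\|\le S\quad\text{and}\quad x^{k+1},\dots,x^{k+j}\in U.$$

*The* recovery time *$N(\varepsilon)$ is the smallest $j\ge1$ for which there is a $\bar\rho$ such that every visit of length $j$ with $\rho_k\ge\bar\rho$ satisfies $\min\{r_{k+1},\dots,r_{k+j}\}\le\varepsilon$.*

Let $\bar x$ be feasible, with active set $I$. Recall from [14] that CPLD holds in $\bar x$ if every family of active gradients which is positively linearly dependent at $\bar x$ is linearly dependent at all nearby points. The following assumption is in force until the end of Section 3.

**Assumption 2.4.** *The point $\bar x$ is feasible, CPLD holds in $\bar x$, and $g$ is real analytic near $\bar x$.*

Define the cone

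$$W:=\{w\in\mathbb R^m\mid w\ge0,\ \operatorname{supp}w\subseteq I,\ \nabla g(\bar x)w=0\}.$$

Let $q$ be the lowest degree of a nonzero term in the Taylor series at $\bar x$ of any function $w^Tg$ with $w\in W$. If there is no such term, put $q=\infty$. Clearly $q\ge2$. We have $q=\infty$ for affine constraints, and also under the Mangasarian-Fromovitz condition (MFCQ), which says that $W=\{0\}$. Put $\omega(t):=t^{q-1}$ if $q<\infty$ and $\omega:=0$ otherwise.

We call $C\subseteq I$ a *circuit* if it is a minimal set whose gradients are positively linearly dependent at $\bar x$. For each circuit, fix $w^C\in W$ with support $C$. By minimality, every linear dependence among these gradients is a multiple of $w^C$. Deleting one index from $C$ therefore leaves a set $C'$ with linearly independent gradients.

Complete $g_{C'}$ to an analytic coordinate system near $\bar x$. By CPLD, the function $(w^C)^Tg$ does not depend on the added coordinates. Hence $(w^C)^Tg(x)=h_C(g(x))$ near $\bar x$, where $h_C(z)$ is analytic, depends only on $z_{C'}$, and vanishes at $0$ to order at least $q$. Put

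$$\psi_C(z):=(w^C)^Tz-h_C(z).$$

This function depends only on $z_C$. For some $\delta_0\in(0,1]$ and all $z$ with $\|z_I\|\le\delta_0$, we have

$$\partial_i\psi_C(z)\ge\tfrac12w_i^C\ \ (i\in C),\qquad\|\nabla h_C(z)\|\le c\,\omega(\|z\|),\qquad|h_C(z)|\le c\|z\|\,\omega(\|z\|). \tag{3}$$

We now fix a ball $U_0$ around $\bar x$ and $\sigma>0$ such that every $x\in U_0$ satisfies $\|g_I(x)\|\le\delta_0$, $g_i(x)\le-\sigma$ for $i\notin I$, and

$$\psi_C(g(x))=0,\qquad\nabla g(x)\nabla\psi_C(g(x))=0\qquad\text{for all circuits }C. \tag{4}$$

By compactness and continuity, we may also assume that, on $U_0$,

$$\|y'\|\le c\|\nabla g(x)y'\|\quad\text{if }y'\ge0\text{ and }\operatorname{supp}y'\subseteq I\text{ contains no circuit.} \tag{5}$$

**Lemma 2.5.** *There is a $\kappa\ge1$ such that the following holds for all $x\in U_0$ and all $y\ge0$ with support in $I$.*

*(a) We can write $y=\sum_{C\subseteq\operatorname{supp}y}\alpha_C\nabla\psi_C(g(x))+y'$, where $0\le\alpha_C\le\kappa\|y\|$ and $\|y'\|\le\kappa\|\nabla g(x)y\|$.*

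*(b) If $y=s+v$ with $s\ge0$ and $v=\max\{g(x),-s\}$, then $V:=\|v\|$ satisfies*

$$\operatorname{dist}(y,W)\le\kappa\big(\|y\|\,\omega(V)+\|\nabla g(x)y\|\big), \tag{6}$$

$$V\le\operatorname{dist}(s,W)+\kappa\big((\|s\|+\|y\|)\,\omega(V)+\|\nabla g(x)y\|\big). \tag{7}$$

*Proof.* (a) As long as the support of the current vector contains a circuit $C$, subtract the largest multiple of $\nabla\psi_C(g(x))$ which preserves nonnegativity. Each circuit is used at most once, and (3) bounds the coefficients. By (4), the remainder satisfies $\nabla g(x)y'=\nabla g(x)y$. Now apply (5).

(b) If $C\subseteq\operatorname{supp}y$, then $g_C(x)=v_C$, so that $\nabla\psi_C(g(x))=w^C-\nabla h_C(v)$. Hence $w:=\sum\alpha_Cw^C\in W$ satisfies

$$\|y-w\|\le c\big(\|y\|\,\omega(V)+\|\nabla g(x)y\|\big),$$

which gives (6).

Let $w'$ be the projection of $s$ onto $W$. Applying (a) at $\bar x$, we get $w'=\sum\alpha'_Cw^C$ with $0\le\alpha'_C\le c\|s\|$. Since $v\ge g(x)$ and $\|v_I\|\le\delta_0$, it follows from (3) and (4) that $\psi_C(v)\ge0$ for every circuit, with equality if $C\subseteq\operatorname{supp}y$. Using $v^Tw^C=\psi_C(v)+h_C(v)$, we obtain

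$$v^Tw\le c\|y\|V\omega(V),\qquad-v^Tw'\le c\|s\|V\omega(V).$$

Inserting these estimates into

$$V^2=v^T(y-w)+v^Tw-v^Tw'+v^T(w'-s)$$

proves (7), after enlarging $\kappa$. □

## 3 Recovery Times

Throughout this section, $U$ is a ball around $\bar x$ contained in the interior of $U_0$. We put

$$\delta:=\max_{x\in U}\|g_I(x)\|,\qquad G:=1+\max_{x\in U_0}\|\nabla f(x)\|,$$

and we always assume that $8\kappa\delta\le1$. How small $U$ has to be may depend on the problem and on $S,\gamma,\tau$, but never on $\varepsilon$.

### 3.1 The Standard Method: Upper Bounds

**Theorem 3.1.** *Let Assumption 2.4 hold, let $S>0$, and let $U$ be sufficiently small. Then there is a $c>0$ such that, for all sufficiently small $\varepsilon$, every visit of the standard ALM with $\rho_k\ge c/\varepsilon$ and length at least*

$$\Lambda(\varepsilon):=\begin{cases}c&\text{if }q=\infty,\\[2pt] \dfrac{\log\log(1/\varepsilon)}{\log(q-1)}+c&\text{if }3\le q<\infty,\\[8pt] c\log(1/\varepsilon)&\text{if }q=2\end{cases}$$

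*contains an iterate with residual at most $\varepsilon$. In particular, $N(\varepsilon)\le\lceil\Lambda(\varepsilon)\rceil$.*

*Proof.* By (2), it suffices to bound the length of a visit with $\rho_k\ge8\kappa G/\varepsilon$ in which all $V$-values exceed $\varepsilon$. Put $j_0:=\lceil S/\sigma\rceil$ and $k':=k+j_0$, and assume that $(j_0+D)\delta\le1$.

In each iteration $l$ of the visit, we have

$$s_i^{l+1}\le y_i^{l+1}\le(s_i^l-\sigma)_+\quad(i\notin I),\qquad\|s_I^{l+1}\|\le\|s_I^l\|+\delta.$$

For $l\ge k'$, the vectors $s^l$ and $y^{l+1}$ are therefore supported in $I$, and $V^{l+1}\le\delta$. Lemma 2.2(a) gives

$$\max\{\|s^l\|,\|y^{l+1}\|\}\le Y_l:=\frac{\rho_{k'}}{\rho_l}(S+j_0\delta)+D\delta\le S+1.$$

Now let $l>k'$. Since $s^l$ equals $y^l$ or $y^l/\gamma$ and $W$ is a cone, we have $\operatorname{dist}(s^l,W)\le\operatorname{dist}(y^l,W)$. We combine (6) for iteration $l-1$ with (7) for iteration $l$. By (2), the two terms involving $\nabla g$ contribute at most $2\kappa G/\rho_k\le V^{l+1}/4$. Hence

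$$\tfrac34V^{l+1}\le\kappa Y_{l-1}\big(\omega(V^l)+2\,\omega(V^{l+1})\big). \tag{8}$$

If $q=\infty$, then (8) is impossible, so the visit has length at most $j_0+1$.

If $3\le q<\infty$, put $A:=2\kappa(S+1)\ge1$ and assume that $A\delta\le1/4$. Since $\omega(V^{l+1})\le\delta V^{l+1}$, inequality (8) yields $V^{l+1}\le A(V^l)^{q-1}$. Thus $AV^{l+1}\le(AV^l)^{q-1}$. Within the visit, it follows that

$$\varepsilon<V^{k'+1+j}\le4^{-(q-1)^j},$$

and so $j\le\log\log(1/\varepsilon)/\log(q-1)$.

If $q=2$, put $\tau':=\min\{\tau,1/4\}$ and assume that $4\kappa D\delta\le\tau'$. Choose $j_1\in\mathbb N$ with $4\kappa(S+1)\gamma^{-j_1}\le\tau'$. Whenever $\rho_{l-1}\ge\gamma^{j_1}\rho_{k'}$, we have $2\kappa Y_{l-1}\le\tau'$. Then (8) gives $V^{l+1}\le\tau V^l$, and hence $\rho_{l+1}=\rho_l$. From iteration $k'$ on, the visit therefore uses at most $j_1+2$ different penalty parameters. By Lemma 2.2(b), each is used $O(\log(1/\varepsilon))$ times. □

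For analytic constraints, this allows us to relax the requirement in [12, Thm. 2.3] that the whole sequence converges.

**Corollary 3.2.** *Let Assumption 2.4 hold, let $(x^k)$ be a bounded sequence generated by the standard ALM with $\eta_k\to0$, and let $U$ be sufficiently small. If $U$ contains arbitrarily long strings of consecutive iterates, then some limit point in $U$ is a KKT point. If $q=\infty$, there is a $j$ such that infinitely many strings of length $j$ suffice.*

*Proof.* Lemma 2.2(a) provides a bound $S$ for $(s^k)$. There is a subsequence in $U$ with $r_k\to0$: this follows from (S.3) if $(\rho_k)$ is bounded, and from Theorem 3.1 otherwise. Let $\hat x$ be a limit point of this subsequence. It is feasible.

By (5), every positively dependent family of active gradients at $\hat x$ contains a circuit. By (4), this family remains dependent near $\hat x$. Thus CPLD holds in $\hat x$. Finally, a feasible limit of points with vanishing stationarity error and residual is a KKT point whenever it satisfies CPLD [7, Thm. 3.6]. □

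### 3.2 The Standard Method: Lower Bounds

We now assume that $q<\infty$ and that $\bar x$ is a strict local minimizer. Let $J$ be the union of all circuits. We identify $\mathbb R^J$ with the vectors supported in $J$ and write

$$\mathbb R^J=T\times Z,\qquad Z:=\ker\nabla g_J(\bar x),\qquad T:=Z^\perp.$$

By Lemma 2.5(a), the vectors $w^C$ generate $W$. Their sum is positive on $J$, so they also span $Z$. By (4), the dimension of $\ker\nabla g_J(x)$ cannot drop near $\bar x$. Hence $\nabla g_J$ has constant rank there, a fact known from [3].

Let $\pi(x)$ be the $T$-component of $g_J(x)$. After shrinking $U$, the map $\pi$ is a submersion on $U$, and the rank theorem gives

$$g_J(x)=\big(\pi(x),\varphi(\pi(x))\big)\qquad(x\in U). \tag{9}$$

Here $\varphi$ is an analytic map from a neighbourhood of $0\in T$ to $Z$. Since $W$ spans $Z$, it vanishes at $0$ to order exactly $q$. We also take $U$ so small that $\bar x$ is the unique minimizer of $f$ over the feasible points in $U$.

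**Lemma 3.3.** *There is a $\beta>0$ such that, if $s\ge0$, $\|s\|\le\beta$ and $\rho\ge1/\beta$, then every minimizer of $L_\rho(\cdot,\rho s)$ over $U$ lies in the interior of $U$.*

*Proof.* Otherwise, there are $s_\nu\to0$, $\rho_\nu\to\infty$ and corresponding minimizers $x_\nu\to\hat x\in\partial U$. Comparison with $\bar x$ shows that $\hat x$ is feasible. By (3) and (4), this forces $g_C(\hat x)=0$ for every circuit. Hence $\pi(x_\nu)\to0$.

There is a direction tangent to the manifold $\{\pi=0\}$ at $\bar x$ along which all $g_i$ with $i\in I\setminus J$ have negative derivative. Indeed, Motzkin's theorem would otherwise give a dependence among the active gradients which is nonnegative and nonzero on $I\setminus J$. Adding a large multiple of $\sum w^C$ would produce an element of $W$ that is not supported in $J$.

Consequently, there are points $x'$ arbitrarily close to $\bar x$ with $\pi(x')=0$ and $g_i(x')<0$ for all $i\notin J$. Fix such a point in the interior of $U$. Since $\pi$ is a submersion, there are $x'_\nu\to x'$ with $\pi(x'_\nu)=\pi(x_\nu)$.

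For large $\nu$, the constraints outside $J$ contribute nothing to the penalty term at $x'_\nu$. By (9), those in $J$ contribute the same amount as at $x_\nu$. Hence $f(x_\nu)\le f(x'_\nu)$. Letting $\nu\to\infty$ and then $x'\to\bar x$, we get $f(\hat x)\le f(\bar x)$, a contradiction. □

**Theorem 3.4.** *Let Assumption 2.4 hold with $q<\infty$, let $\bar x$ be a strict local minimizer of (1), let $S>0$, and let $U$ be sufficiently small. Then there is a $c>0$ such that, for all sufficiently small $\varepsilon$, the standard ALM satisfies*

$$N(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log(q-1)}-c\quad\text{if }q\ge3,\qquad N(\varepsilon)\ge\frac1c\log(1/\varepsilon)\quad\text{if }q=2.$$

*This remains true if all iterates are required to be exact local minimizers of their subproblems.*

*Proof.* We first describe the iteration in the limit $\rho\to\infty$. We then find a slow orbit of the limiting map and show that the algorithm follows it.

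*Step 1: The limiting map.* For $s=(a,b)\in T\times Z$, consider the equation

$$a+t+\varphi'(t)^T(b+\varphi(t))=0. \tag{10}$$

By the implicit function theorem, it has a unique small solution $t=\xi(s)$ for small $s$. The map $\xi$ extends holomorphically to complex $s$, and $\xi(0,b)=0$. Define

$$\Phi(s)=(a^+,b^+):=\big(a+\xi(s),\,b+\varphi(\xi(s))\big).$$

Then $a^+=-\varphi'(\xi)^Tb^+$ and $\xi=a^+-a$, where $\|\varphi'(\xi)\|\le c\|\xi\|$ and $b^+\to0$ as $s\to0$. We can therefore decrease the constant $\beta$ from Lemma 3.3 so that, for all complex $s$ with $\|s\|\le\beta$,

$$\|a^+\|\le\tfrac\tau7\|a\|,\qquad\|b^+-b\|\le\|a\|,\qquad\tfrac12\|a\|\le\|\Phi(s)-s\|\le3\|a\|. \tag{11}$$

We may also assume that $\beta\le S$, that $8\kappa\beta\le1$, and that for $\|s\|\le\beta$ equation (10) has no solution with $\|t\|\le\beta$ other than $\xi(s)$.

*Step 2: A slow orbit.* The vectors $b\in Z$ for which $b^T\varphi$ vanishes to order greater than $q$ form a proper subspace of $Z$. Choose $b_0\in Z$ outside this subspace and positive on $J$. Let $H$ be the homogeneous part of degree $q$ of $b_0^T\varphi$, and let $e$ maximize $|H|$ over the real unit sphere of $T$. Then

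$$\nabla H(e)=\mu e,\qquad\mu=qH(e)\ne0.$$

After scaling $b_0$, we have $\|b_0\|\le\beta/2$ and $|\mu|<1$. Choose $R\in(0,1)$ such that $9R$ is smaller than $\beta$ and smaller than every component of $b_0$ in $J$.

For $\zeta\in\mathbb C$ with $|\zeta|\le R$, define

$$\hat s^k=(a_k(\zeta),b_k(\zeta)):=\Phi^k(\zeta e,b_0).$$

By (11) and induction, $\|a_k\|\le2^{-k}R$ and $\|b_k-b_0\|\le2R$. Hence

$$\|\hat s^k-(0,b_0)\|\le3R,\qquad\|\hat s^k\|<\beta, \tag{12}$$

so all these functions are well defined and holomorphic in $\zeta$.

Put $d:=q-1$ and $d_j:=1+d+\dots+d^j$. We claim that

$$a_k(\zeta)=\alpha_k\zeta^{d^k}e+O(\zeta^{d^k+1}),\qquad\alpha_0=1,\qquad|\alpha_{k+1}|\ge\tfrac12|\mu|\,|\alpha_k|^d.$$

Indeed, $b_{k+1}(\zeta)=b_0+O(\zeta)$. With $\xi=\xi(\hat s^k)$, we therefore have

$$a_k+\xi=a_{k+1}=-\nabla H(\xi)+O(|\zeta|\,\|\xi\|^d).$$

If $d\ge2$, then $\xi=-a_k+O(\|a_k\|^2)$, and the expansion follows with $\alpha_{k+1}=-\mu(-\alpha_k)^d$. If $d=1$, then $\nabla H$ is linear with norm $|\mu|<1$, and it follows with $\alpha_{k+1}=\mu\alpha_k/(1+\mu)$. This proves the claim. In particular, $|\alpha_j|\ge(|\mu|/2)^{d_j}$.

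The function $\chi(z):=e^Ta_j(Rz)$ is holomorphic near the closed unit disc and bounded by $1$ on it. Cauchy's estimate gives

$$\max_{|z|\le1/2}|\chi(z)|\ge|\alpha_j|(R/2)^{d^j}\ge(|\mu|R/4)^{d_j}.$$

We now apply the two-constants theorem [15, Sec. 4.3] on the upper and lower half discs. It provides an absolute constant $\theta>0$ such that every such function satisfies

$$\max_{|z|\le1/2}|\chi(z)|\le\Big(\max_{z\in[-1,1]}|\chi(z)|\Big)^\theta.$$

Thus, for every $j$, there is a *real* $\zeta\in[-R,R]$ with

$$\|a_0(\zeta)\|\ge\dots\ge\|a_j(\zeta)\|\ge\exp(-c\,d_j), \tag{13}$$

where $c$ does not depend on $j$.

*Step 3: The algorithm follows this orbit.* Fix $j$ and $\zeta$ as in (13). By (12), all $\hat s^k$ are nonnegative. Start the standard ALM with $\lambda^0=\rho_0\hat s^0$, and let each iterate minimize its subproblem over $U$. We show by induction on $k\le j$ that, as $\rho_0\to\infty$, we have $y^{k+1}\to\hat s^{k+1}$ and eventually $\rho_{k+1}=\rho_0$.

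The induction hypothesis gives $s^k\to\hat s^k$. By Lemma 3.3, $x^{k+1}$ is an unconstrained local minimizer for large $\rho_0$. Let $x$ be a cluster point of $x^{k+1}$ as $\rho_0\to\infty$, and put

$$v:=\max\{g(x),-\hat s^k\},\qquad y:=\hat s^k+v.$$

Then $y$ is supported in $I$, and $\nabla g(x)y=0$ by (2). Lemma 2.5(a) shows that $y$ is in fact supported in $J$.

Moreover, $\|v\|\le\delta$ and $\kappa(\|\hat s^k\|+\|y\|)\le\kappa(2\beta+\delta)\le1/2$. Hence (7) and (12) give

$$\|v\|\le2\operatorname{dist}(\hat s^k,W)\le6R.$$

By the choice of $R$, it follows that $y_J>0$. Thus $v=g_J(x)=(t,\varphi(t))$ with $t=\pi(x)$. Since $\pi$ is a submersion, the identity $\nabla g(x)y=0$ is equivalent to (10) with $s=\hat s^k$. We conclude that $y=\Phi(\hat s^k)$, and therefore

$$y^{k+1}\to\hat s^{k+1},\qquad V^{k+1}\to\hat V^{k+1}:=\|\hat s^{k+1}-\hat s^k\|.$$

By (11) and (13), these limits are positive, and $\hat V^{k+1}\le\frac67\tau\hat V^k$ for $k\ge1$. So the penalty parameter is not increased if $\rho_0$ is large. This completes the induction.

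All components of $\lambda_J^{k+1}$ tend to infinity. Hence

$$\liminf_{\rho_0\to\infty}r_{k+1}\ge\hat V^{k+1}\ge\tfrac12\exp(-c\,d_j)\qquad(k=0,\dots,j).$$

It follows that $N(\varepsilon)>j+1$ whenever $\exp(-c\,d_j)>2\varepsilon$. Since $d_j=j+1$ for $q=2$ and $d_j\le2(q-1)^j$ for $q\ge3$, the theorem follows. □

### 3.3 The Modified Method

For the modified ALM, the shift $s^k$ is small whenever $\rho_k$ is large, regardless of earlier iterates.

**Proposition 3.5.** *Let Assumption 2.4 hold. If $x^{k+1}\in U$ and $\rho_k$ is sufficiently large, then the modified ALM satisfies $r_{k+1}\le c/\rho_k$. Hence $N(\varepsilon)=1$.*

*Proof.* For large $\rho_k$, we have $\|s^k\|\le\sqrt m\,u^{\max}/\rho_k\le\min\{\sigma,1/(8\kappa)\}$. Then $y^{k+1}$ is supported in $I$, and both $V^{k+1}$ and $\|y^{k+1}\|$ are at most $\delta+\|s^k\|\le1/(4\kappa)$. Now (2) and (7) give $V^{k+1}\le2\|s^k\|+2\kappa G/\rho_k$. □

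These bounds yield iteration counts for a subproblem solver which only sometimes lands near $\bar x$.

**Corollary 3.6.** *Let Assumption 2.4 hold. Fix $\lambda^0$, $\rho_0$, a compact set $X$ and $p\in(0,1)$, and let $U$ be sufficiently small. Suppose that the iterates are random points of $X$ and that, conditionally on the past, each lies in $U$ with probability at least $p$. Then*

$$\mathbb E\,k_\varepsilon=O\big(\log^2(1/\varepsilon)\big)\quad\text{for the modified ALM},$$

$$\mathbb E\,k_\varepsilon=O\big(\log^2(1/\varepsilon)+p^{-\Lambda(\varepsilon)}\big)\quad\text{for the standard ALM}.$$

*Proof.* By Lemma 2.2(b), after $O(\log^2(1/\varepsilon))$ iterations either $k_\varepsilon$ has been reached or $\rho_k\ge c/\varepsilon$. Lemma 2.2(a) gives a deterministic bound $S$ for the standard ALM. It then suffices to wait for $j$ consecutive iterates in $U$, where $j=1$ for the modified and $j=\lceil\Lambda(\varepsilon)\rceil$ for the standard ALM. By comparison with independent trials, the expected waiting time is at most $p^{-1}+\dots+p^{-j}$. □

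The bound for the standard ALM is polylogarithmic in $1/\varepsilon$ if $q\ge3$, but polynomial if $q=2$. We show next that polynomial growth does occur.

## 4 An Example

We add one constraint to the problem from [12] and consider

$$\min\ x\quad\text{s.t.}\quad1-x^3\le0,\quad x^6-1\le0. \tag{14}$$

The only feasible point is $\bar x=1$, and CPLD holds there. The cone $W$ is generated by $(2,1)$, and $2g_1+g_2=(x^3-1)^2$. Hence $q=2$. Note that writing the second constraint as $x^3-1\le0$ would give the same feasible set and $q=\infty$.

Let $\lambda^0=0$ and $\rho_0\ge4$. For $u\ge0$ and $\rho\ge4$, the function $L_\rho(\cdot,u)$ is coercive, and

$$L'_\rho(-1,u)=1-3(u_1+2\rho)-6u_2<0<1=L'_\rho(0,u).$$

Every subproblem therefore has a global minimizer, and also a local minimizer in $(-1,0)$. In a *good* iteration we take a global minimizer, and in a *bad* iteration we take a local minimizer in $(-1,0)$. As in [12], the first iteration is bad. We consider two regimes for the others.

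- **(D)** There are infinitely many good iterations, but the strings of consecutive good iterations have bounded length. For instance, only every millionth iteration is bad.
- **(R)** The iterations are good independently with a fixed probability $p\in(0,1)$.

In both regimes $\eta_k=0$, so $r_k$ is the full KKT error.

A bad iteration has $g_1\in(1,2)$ and $g_2\in(-1,0)$. Its residual and its $V$-value thus lie in $(1,3)$. The argument for Lemma 2.2(b) shows that, for both methods,

$$\text{at most }n_b:=2+\frac{\log3}{\log(1/\tau)}\text{ bad iterations use the same penalty parameter.} \tag{15}$$

### 4.1 The Standard Method

**Lemma 4.1.** *There are constants $0<c_1<c_2<1$ and $c>0$, independent of the pattern of good and bad iterations, with the following property. If $x^k$ is produced by the $j$-th good iteration since the last bad one, then*

$$c_1^j\le\|g_+(x^k)\|\le r_k\le c\,c_2^j.$$

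*Proof.* Put $\Delta_k:=\lambda_1^k-2\lambda_2^k$, and for $z\ge1$ put

$$F(z):=\tfrac13z^{-2/3},\qquad B(z):=1+2z(z+1).$$

Note that $-2/9\le F'<0$ and $B\ge5$.

*Step 1: We have $\Delta_k>1/3$ for all $k\ge1$.* We argue by induction. We have $\Delta_0=0$, and a bad iteration gives $\Delta_{k+1}\ge\Delta_k+\rho_k$. Now consider a good iteration $k$ with $\Delta_k>1/3$.

As a function of $z=x^3\le1$, the penalty term is strongly convex with modulus $\rho_k\ge4$, and its derivative at $z=1$ is $-\Delta_k$. For $x\le1$, this gives

$$\begin{aligned}L_{\rho_k}(x,\lambda^k)-L_{\rho_k}(1,\lambda^k)&\ge x-1+\tfrac13(1-x^3)+2(1-x^3)^2\\&=(1-x)^2\Big(2(1+x+x^2)^2-\tfrac{x+2}3\Big)\ge0,\end{aligned}$$

because $1+x+x^2\ge3/4$. Since $L'_{\rho_k}(1,\lambda^k)=1-3\Delta_k<0$, we conclude that $z:=(x^{k+1})^3>1$.

Stationarity now reads $\lambda_1^{k+1}=F(z)+2z\lambda_2^{k+1}$. Both new multipliers are positive, so

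$$\lambda_1^{k+1}=\lambda_1^k-\rho_k(z-1),\qquad\lambda_2^{k+1}=\lambda_2^k+\rho_k(z^2-1).$$

It follows that

$$\Delta_k-F(z)=(z-1)\big(2\lambda_2^k+\rho_kB(z)\big),\qquad\Delta_{k+1}=F(z)+2(z-1)\lambda_2^{k+1}. \tag{16}$$

If iteration $k-1$ was bad, then $\Delta_k\ge\rho_{k-1}\ge4$, and (16) yields

$$\tfrac{11}{12}\rho_{k-1}\le\Delta_k-F(z)\le\big(2z+\tfrac12\big)\lambda_2^{k+1}. \tag{17}$$

Using (17) if $z\le3/2$, and $\lambda_2^{k+1}\ge\rho_k(z^2-1)$ otherwise, we obtain in this situation

$$\lambda_2^{k+1}\ge\rho_{k-1}/4\ge1. \tag{18}$$

Good iterations increase $\lambda_2$, so $\lambda_2^{k+1}\ge1$ after every good iteration. The second identity in (16) then gives $\Delta_{k+1}\ge\frac13+(2-\frac29)(z-1)>\frac13$.

*Step 2: The first good iteration of a string.* The multiplier $\lambda_1$ increases only in bad iterations, and then by less than twice the current penalty parameter. By (15), we have $s_1^k\le2n_b\gamma/(\gamma-1)$. Step 1 gives $s_2^k\le s_1^k/2$, and also $z-1<s_1^k$ in each good iteration. Hence $s^k$ and $z$ are uniformly bounded.

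By (16) and (17), the value $z-1$ is therefore bounded away from zero in the first good iteration of each string. By (18), this iteration ends with $s_2^{k+1}\ge1/(4\gamma^2)$.

*Step 3: The subsequent good iterations.* Let the iterations $k-1$ and $k$ both be good, and write $z=(x^k)^3$ and $z'=(x^{k+1})^3$. The two identities in (16) give

$$F(z)-F(z')+2\lambda_2^k(z-z')=\rho_kB(z')(z'-1).$$

By the mean value theorem and $\lambda_2^k\ge1$, we obtain

$$z'-1=\frac{A_k}{A_k+B(z')}\,(z-1)\qquad\text{for some }A_k\in[s_2^k,\,2s_2^k]. \tag{19}$$

We have $V^k=(z-1)\sqrt{1+(z+1)^2}$, and the same formula holds for $V^{k+1}$ with $z'<z$. Hence $V^{k+1}\le s_2^kV^k$.

If $s_2^k\le\tau$, the penalty parameter is thus unchanged, and $s_2^{k+1}\ge s_2^k$. Otherwise, $s_2^{k+1}\ge\tau/\gamma$. Consequently, $s_2\ge\min\{1/(4\gamma^2),\tau/\gamma\}$ after every good iteration. The factor in (19) therefore lies in a fixed compact subinterval of $(0,1)$. The assertion follows from Step 2 and

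$$z-1\le\|g_+(x^k)\|\le r_k\le V^k\le c(z-1).\qquad\square$$

**Theorem 4.2.** *Apply the standard ALM to (14) as described above.*

*(a) In regime (D), no limit point of $(x^k)$ is feasible.*

*(b) In regime (R), there are $0<\alpha<\alpha'$ such that, with probability tending to one as $\varepsilon\to0$,*

$$\varepsilon^{-\alpha}\le k_\varepsilon\le\varepsilon^{-\alpha'}\qquad\text{and}\qquad\rho_{k_\varepsilon}\ge\exp(\varepsilon^{-\alpha}).$$

*Proof.* Part (a) is immediate from Lemma 4.1.

For (b), the same lemma shows that a residual of at most $\varepsilon<1$ requires at least $\log(1/\varepsilon)/\log(1/c_1)$ consecutive good iterations. Define $\alpha$ by $3\alpha=\log(1/p)/\log(1/c_1)$, and put $K:=\lceil\varepsilon^{-2\alpha}\rceil$. A union bound gives

$$\operatorname{Prob}(k_\varepsilon\le K)\le K\varepsilon^{3\alpha}\to0.$$

With probability tending to one, at least $(1-p)K/2$ of the first $K$ iterations are bad. In that case, (15) yields

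$$\rho_K\ge\rho_0\,\gamma^{(1-p)K/(2n_b)-1}\ge\exp(\varepsilon^{-\alpha})$$

for small $\varepsilon$.

Finally, Lemma 4.1 shows that a string of $O(\log(1/\varepsilon))$ good iterations achieves accuracy $\varepsilon$. The expected waiting time for such a string is at most a power of $1/\varepsilon$, and Markov's inequality gives the upper bound on $k_\varepsilon$. □

### 4.2 The Modified Method

**Theorem 4.3.** *Apply the modified ALM to (14) as described above, with any choice of $u^k\in[0,u^{\max}]^2$ based on the past.*

*(a) In regime (D), the iterates from the good iterations converge to the solution $\bar x=1$.*

*(b) In regime (R), we have $\mathbb E\,k_\varepsilon=O(\log(1/\varepsilon))$ and $\mathbb E\log\rho_{k_\varepsilon}\le\log(1/\varepsilon)+O(1)$.*

*Proof.* Consider a good iteration $k$. We compare $x^{k+1}$ with the point $1$ and use $1-x\le\frac43(1-x^3)_+$. This gives

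$$\|y^{k+1}\|^2\le\|s^k\|^2+\frac{2(1-x^{k+1})}{\rho_k}\le\|s^k\|^2+\frac8{3\rho_k}\|y^{k+1}\|.$$

Hence $\|y^{k+1}\|\le\|s^k\|+3/\rho_k$, and therefore $r_{k+1}\le V^{k+1}\le c/\rho_k$. In regime (D), we have $\rho_k\to\infty$ by (15), and (a) follows.

In regime (R), let $k'$ be the first index with $\rho_{k'}\ge c/\varepsilon$. By (15), it is reached after $O(\log(1/\varepsilon))$ bad iterations, so $\mathbb E\,k'=O(\log(1/\varepsilon))$. Moreover, $\rho_{k'}\le\gamma c/\varepsilon$ for small $\varepsilon$. The next good iteration has residual at most $\varepsilon$. It arrives after $1/p$ iterations on average, each of which increases $\log\rho_k$ by at most $\log\gamma$. □

## 5 Final Remarks

For analytic constraints and strict local minimizers satisfying CPLD, we have determined how long the standard ALM takes to recover from a multiplier estimate of order $\rho$. The usual convergence theorems draw the same conclusion under MFCQ and under CPLD, but the recovery time tells the two apart. It is bounded precisely when every nonnegative dependence among the active gradients comes from a linear identity among the constraint functions. The example shows that an unbounded recovery time can make safeguarding exponentially faster, even if almost all subproblems are solved globally.

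Some questions remain open. For $q=2$, we have found the order of the recovery time but not its leading constant. The polynomial lower bound for a random solver is proved only for (14), where, as in [12], the solver may move between different local minimizers. Finally, our arguments rely on the functional dependences (4), and we do not know what replaces the invariant $q$ under constraint qualifications weaker than CPLD.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.*, 18(4):1286–1309, 2007.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online, 2025, revised 2026.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM J. Optim.*, 22(3):1109–1135, 2012.

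[4] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, New York, 1982.

[5] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[6] E. G. Birgin, G. Haeser, N. Maculan, and L. Mallma Ramirez. On the global convergence of a general class of augmented Lagrangian methods. Preprint, Optimization Online, 2024.

[7] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014.

[8] E. G. Birgin and J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optim. Methods Softw.*, 35(5):885–920, 2020.

[9] A. De Marchi, T. Hoheisel, and P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

[10] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22(2):384–407, 2012.

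[11] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60(1):111–140, 2015.

[12] C. Kanzow and D. Steck. An example comparing the standard and modified augmented Lagrangian methods. Preprint SPP1962-013, 2017.

[13] F. J. Luque. Asymptotic convergence analysis of the proximal point algorithm. *SIAM J. Control Optim.*, 22(2):277–293, 1984.

[14] L. Qi and Z. Wei. On the constant positive linear dependence condition and its application to SQP methods. *SIAM J. Optim.*, 10(4):963–981, 2000.

[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge, 1995.
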